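# A BLACK-BOX SEPARATION BETWEEN IMPORTANCE SAMPLING AND THE GIBBS SAMPLER

Claude

*Autonomous unpublished manuscript*

Importance sampling remains valid however its proposals are adapted, and it has been suggested that Gibbs-like proposals might also give it the high-dimensional efficiency of MCMC. We show that this fails in the worst case when the target is known only through evaluations of its unnormalized density. We construct targets on $\{-1,1\}^d$, with all single-site conditional probabilities in $[1/7,6/7]$, for which the random scan Gibbs sampler has relaxation time $O(d)$, as it does for independent coordinates. Yet no algorithm can estimate all their normalizing constants from $\exp(cd/\log^2d)$ evaluations. Every properly weighted scheme with that budget, whether adaptive, annealed or sequential, has collapsing weights on one of these targets. The bound becomes $\exp(c\varepsilon d)$ if a relaxation time of $d^{1+\varepsilon}$ is allowed. It is still $\exp(c\sqrt d/\log^{3/2}d)$ under a dimension-free logarithmic Sobolev inequality, which makes the Gibbs sampler mix in $O(d\log d)$ steps from every starting point.

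## 1. Introduction.

1.1. *Two ways of validating a simulation.* An MCMC average is justified by the convergence of a chain, whereas an importance sample is justified by an identity that holds at every iteration. This is why population Monte Carlo (PMC) is easy to adapt [6]. Douc, Guillin, Marin and Robert [12] used this freedom to drive a mixture of proposals to its Kullback optimum.

Their paper closes with the problem of large dimension. They suggest that mixtures of Gibbs-like proposals could borrow the strengths of MCMC without losing the justification by weights, and they point to the growing number of proposals and tuning parameters as the obstacle. We ask whether the obstacle belongs to their algorithm or to importance sampling itself. If the Gibbs sampler mixes quickly on a target, can some importance sampling scheme always produce well-behaved weights at a comparable cost?

Such a scheme would estimate the normalizing constant, which is the mean of its weights. The question can therefore be answered negatively for all schemes at once, by showing that this constant is out of reach.

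1.2. *Earlier bounds.* For a fixed proposal, the necessary sample size is governed by a divergence from the target [1, 7]. Block and Shetty [4] show in that setting that estimating the constant is harder than sampling. These results do not exclude a better proposal, or one that depends on earlier evaluations.

The positive results control more than the target alone. The reduction from counting to sampling [19] uses samplers for conditional distributions. Analyses of annealing and sequential Monte Carlo use a whole path of distributions [3, 15, 16, 21]. Lower bounds against all algorithms include polynomial ones for log-concave densities [13], and exponential ones for classes in which sampling itself is hard [17].

The closest results concern abstract graphs and groups. Counting the vertices of an expander by local exploration takes about the square root of their number [2], and finding the order of a black-box cyclic group is exponentially hard [9, 26]. In those models one step reveals an entirely new label. A Gibbs step changes one bit, and the obvious remedy of drawing each edge as a path in the cube slows the chain by a power of $d$. We know of no published superpolynomial lower bound for black-box targets on which the Gibbs sampler is as fast as on a product distribution.

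1.3. *Results and plan.* We prove the following worst-case bounds for black-box targets on $\{-1,1\}^d$ with bounded conditional probabilities. Times are counted in single-site updates.

| Guarantee on the Gibbs sampler | Evaluations needed for the normalizing constant |
|---|---|
| Relaxation time $O(d)$ | $\exp(cd/\log^2 d)$ |
| Relaxation time at most $d^{1+\varepsilon}$ | $\exp(c\varepsilon d)$ |
| Log-Sobolev time $O(d)$, hence mixing time $O(d\log d)$ | $\exp(c\sqrt d/\log^{3/2}d)$ |

Enumeration costs $2^d$, and the relaxation time is never below $d$. The first line thus says that a relaxation time of the best possible order saves at most a factor of order $\log^2d$ in the exponent.

Our targets are essentially mixtures of product distributions, indexed by a cyclic group of unknown order. The group has about $d/\log^2d$ generators in the first regime. Each generator moves the component very little, but the Gibbs sampler follows all of them at once. Locally the group looks like an infinite lattice, and this hides its order.

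Several ingredients are borrowed:

- The collision argument is that of the generic group model [26].
- The decomposition of a Poincaré inequality over a mixture follows [14, 22].
- The spectral gap of random abelian Cayley graphs is studied in [18].
- Product windows that are stable under shifts in many directions appear in [20, 25].

We prove the versions that we use.

Section 2 states the theorem and its consequences for importance sampling. Section 3 constructs the targets, Section 4 proves their Poincaré inequality, and Section 5 shows that they conceal their mass. Section 6 completes the proof, and Section 7 gives examples. Standard inequalities are collected in the Appendix.

## 2. The framework and the main theorem.

The letters $c,C$ denote positive universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

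2.1. *Targets and the Gibbs sampler.* Let $\mu$ be the uniform distribution on $\Omega_d=\{-1,1\}^d$. A *target* is a function $\rho:\Omega_d\to(0,\infty)$, with normalizing constant and distribution
$$Z(\rho)=\int\rho\,d\mu,\qquad d\pi=\rho\,d\mu/Z(\rho).$$
In Bayesian terms, $\mu$ is the prior, $\rho$ the likelihood and $Z$ the evidence. Write $x^i$ for $x$ with its $i$th sign reversed. We call $\rho$ *regular* if
$$\rho(x^i)\le6\rho(x)\qquad\text{for all }x\text{ and }i.$$
The single-site conditional probabilities then lie in $[1/7,6/7]$, and $\min_x\pi(x)\ge12^{-d}$.

The Gibbs kernel $P$ picks a uniform coordinate and redraws it from its conditional distribution. Its *relaxation time* $t_{\rm rel}$ and *log-Sobolev time* $t_{\rm LS}$ are the least constants such that, for all $f$,
$$\operatorname{Var}_\pi f\le t_{\rm rel}\,\langle f,(I-P)f\rangle_\pi,\qquad \operatorname{Ent}_\pi f^2\le t_{\rm LS}\,\langle f,(I-P)f\rangle_\pi ,$$
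where $\operatorname{Ent}_\pi h=\pi(h\log h)-\pi(h)\log\pi(h)$. Let $C_{\rm P}(\pi)$ and $C_{\rm LS}(\pi)$ be the corresponding constants for the form
$$\mathcal D_\pi(f)=\sum_i\mathbb E_\pi\{f(X^i)-f(X)\}^2 .$$
For a regular target, a selected coordinate is flipped with probability at least $1/7$. Therefore
$$t_{\rm rel}\le14d\,C_{\rm P}(\pi),\qquad t_{\rm LS}\le14d\,C_{\rm LS}(\pi).\tag{1}$$
By (A4) in the Appendix, the time needed to come within $\delta\le1/4$ of $\pi$ in total variation, from the worst starting point, satisfies
$$t_{\rm mix}(\delta)\le C\min\{t_{\rm rel}\,(d+\log(1/\delta)),\ t_{\rm LS}\log(d/\delta)\}.\tag{2}$$

2.2. *Simulation schemes.* A *scheme with budget $T$* is a randomized algorithm that evaluates $\rho$ at no more than $T$ points and then returns an output. Each point may depend arbitrarily on the earlier evaluations. The scheme knows the class to which $\rho$ belongs, and all other computation is free.

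A scheme is *properly weighted* if it returns points $x_j$ and weights $\omega_j\ge0$ such that
$$\mathbb E\sum_j\omega_jf(x_j)=Z(\rho)\,\pi(f)$$
for every $f$ and every target in the class. In particular, $\hat Z=\sum_j\omega_j$ is then unbiased.

DEFINITION 2.1. A class $\mathcal C$ of targets is *$b$-hard* if there are probability distributions $\mathcal P_0,\mathcal P_1$ on $\mathcal C$ and a number $Z_0$ such that:

- $Z(\rho)\le Z_0$ under $\mathcal P_0$, and $Z(\rho)\ge e^{2b}Z_0$ under $\mathcal P_1$;
- for every scheme with budget $e^b$, the laws of its output under $\mathcal P_0$ and $\mathcal P_1$ are within $e^{-b}$ in total variation.

2.3. *The separation.*

THEOREM 2.1. *There are universal constants $c,C>0$ with the following property. For every $\varepsilon\in(0,1]$ and all sufficiently large $d$, the regular targets on $\Omega_d$ that satisfy*

(i) *$t_{\rm rel}\le Cd$ form a $b$-hard class with $b=cd/\log^2d$;*

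(ii) *$t_{\rm rel}\le d^{1+\varepsilon}$ form a $b$-hard class with $b=c\varepsilon d$;*

(iii) *$t_{\rm LS}\le Cd$ form a $b$-hard class with $b=c\sqrt d/\log^{3/2}d$.*

For a transition kernel $q$, the criterion minimized in [12] is
$$\mathfrak E(\pi,q)=\sum_x\pi(x)\,\mathrm{KL}\big(\pi\,\|\,q(x,\cdot)\big).$$
It is the usual Kullback divergence when $q$ is an independent proposal.

COROLLARY 2.1. *Let $\mathcal C$ and $b$ be as in any part of Theorem 2.1, with $d$ large.*

(a) *For every scheme with budget $e^b$ that returns an estimate $\hat Z$, there is $\rho\in\mathcal C$ such that*
$$\mathbb P\{e^{-b}Z<\hat Z<e^bZ\}\le\tfrac12+e^{-b}.$$

(b) *If moreover $\hat Z\ge0$ and $\mathbb E\hat Z\le Z$ throughout $\mathcal C$, there is $\rho\in\mathcal C$ such that*
$$\mathbb P\{\hat Z\le e^{-b}Z\}\ge1-2e^{-b}.$$
*For a properly weighted scheme, this target also has $\mathbb E(\hat Z/Z)^2\ge e^b/4$.*

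(c) *For every scheme with budget $e^b/3$ that returns a transition kernel $q$, there is $\rho\in\mathcal C$ such that*
$$\mathbb P\{\mathfrak E(\pi,q)\le b/20\}\le8e^{-b}.$$

PROOF. Let $A=\{\hat Z>e^bZ_0\}$. The event in (a) implies $A^c$ under $\mathcal P_0$ and implies $A$ under $\mathcal P_1$. Its two probabilities therefore sum to at most $1+e^{-b}$, which gives (a).

In (b), Markov's inequality gives $A$ probability at most $e^{-b}$ under $\mathcal P_0$, hence at most $2e^{-b}$ under $\mathcal P_1$. Under $\mathcal P_1$ we have $e^bZ_0\le e^{-b}Z$, so the first claim follows. If $\hat Z$ is unbiased, the Cauchy–Schwarz inequality gives $(1-e^{-b})^2\le2e^{-b}\,\mathbb E(\hat Z/Z)^2$.

For (c), extend the scheme as follows. Run the Gibbs sampler for $Cd^3$ steps to obtain a point $x$, whose law is within $1/4$ of $\pi$ by (2). Draw $m=\lfloor e^b/3\rfloor$ independent points $X_j$ from $\nu=q(x,\cdot)$, and return
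$$\hat Z=\frac1m\sum_j\frac{2^{-d}\rho(X_j)}{\nu(X_j)}.$$
The extended scheme satisfies the assumptions of (b).

Suppose that $\mathfrak E(\pi,q)\le b/20$. Then $\mathrm{KL}(\pi\|\nu)\le b/5$ with conditional probability at least $1/2$. In that case put $w=\pi/\nu$. Since $\mathbb E_\pi(\log w)_+\le\mathrm{KL}(\pi\|\nu)+1$, we have $\pi(w>e^{b/2})\le1/2$. Under $\nu$, the variable $w\mathbb 1\{w\le e^{b/2}\}$ thus has mean at least $1/2$ and variance at most $e^{b/2}$. By Chebyshev's inequality, $\hat Z\ge Z/4$ with conditional probability at least $1/2$. Hence
$$\mathbb P\{\mathfrak E(\pi,q)\le b/20\}\le4\,\mathbb P\{\hat Z\ge Z/4\},$$
and (b) completes the proof. $\square$

## 3. A mixture indexed by a hidden group.

3.1. *The construction.* In Sections 3–5 we work on $\Omega_n$, with $n$ larger than a universal constant. Fix a real number $K$ with $21^4\le K\le n$, and put
$$\sigma=\lceil\sqrt n\rceil,\qquad k=\lfloor c_0n/\log n\rfloor,\qquad c_0=10^{-10}.$$
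Let $N$ be a prime with $(K\sigma)^k\le N\le2(K^2\sigma)^k$. Then
$$K^k\le e^{c_0n},\qquad N\le e^{3c_0n}.\tag{3}$$

Draw $g_1,\dots,g_k$ independently and uniformly from $\mathbb Z_N$, and define $\iota:\mathbb Z^k\to\mathbb Z_N$ by $\iota(a)=\sum_ia_ig_i$. Since $N$ is prime,
$$\mathbb P\{\iota(a)=0\}=1/N\qquad\text{whenever }0<|a|_\infty<N.\tag{4}$$
Write $B(a,r)=\{a'\in\mathbb Z^k:|a'-a|_\infty\le r\}$.

Let $\psi_1(j)$ be the positive multiple of $(\sigma-|j|)_+$ that has unit norm in $\ell^2(\mathbb Z)$, and put $\psi(a)=\prod_i\psi_1(a_i)$. Since $\sum_j(\sigma-|j|)_+^2\ge2\sigma^3/3$, the number $r=\sum_j\psi_1(j)\psi_1(j+1)$ satisfies
$$2(1-r)=\sum_j\{\psi_1(j+1)-\psi_1(j)\}^2\le3/n.\tag{5}$$

Let $(W(v))_{v\in\mathbb Z_N}$ be independent standard normal vectors in $\mathbb R^n$, independent of $g$. For $z\in\mathbb Z_N$, define
$$F(z)=\sum_{a\in\mathbb Z^k}\psi(a)W(z+\iota(a)),\qquad \theta(z)=\tfrac12\sin F(z),$$
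where the sine acts on each coordinate.

For $\theta\in[-\frac12,\frac12]^n$, the function
$$\varphi_\theta(y)=\prod_{l=1}^n(1+\theta_ly_l)$$
is the $\mu$-density of the product distribution with mean $\theta$. We write $\mathbb E_\theta$ and $\operatorname{Var}_\theta$ for expectation and variance under that distribution. Set
$$H(y)=\sum_{j=1}^{\sigma}2^{-j}\varphi_{(1-j/\sigma)\theta(0)}(y),\qquad M(y)=H(y)+\sum_{z\in\mathbb Z_N}\varphi_{\theta(z)}(y).$$
The term $H$ joins the component $z=0$ to the uniform distribution, and $H\ge2^{-\sigma}$ everywhere. Our target is $M$ with the negligible terms deleted:
$$\rho(y)=H(y)+\sum_{z\in\mathbb Z_N}\varphi_{\theta(z)}(y)\,\mathbb 1\{\langle\theta(z),y\rangle>n/50\}.\tag{6}$$

3.2. *Typical properties.* With $\mathrm e(u)$ the standard character of $\mathbb R/\mathbb Z$, put
$$\lambda=\min_{h\in\mathbb Z_N\setminus\{0\}}\sum_{i=1}^k|1-\mathrm e(hg_i/N)|^2 .$$
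By Parseval's identity, every function $m$ on $\mathbb Z_N$ with average $\bar m$ satisfies
$$\lambda\sum_z(m_z-\bar m)^2\le\sum_z\sum_i(m_{z+g_i}-m_z)^2.\tag{7}$$

LEMMA 3.1. *Let $\mathcal T$ be the event that the following four statements hold. Then $\mathbb P(\mathcal T^c)\le CK^{-k/2}$.*

(a) *The map $\iota$ is injective on $B(0,\sigma)$, and $\lambda\ge4k/(K^6n)$.*

(b) *For every $z$, $|\theta(z)|^2\ge0.09n$.*

(c) *If $z+\iota B(0,\sigma)$ and $z'+\iota B(0,\sigma)$ are disjoint, then $\langle\theta(z),\theta(z')\rangle\le10^{-5}n$.*

(d) *For every $z$, the $n\times k$ matrix with columns $\theta(z+g_i)-\theta(z)$ has operator norm at most $11$.*

PROOF. By (4), injectivity fails with probability at most $(4\sigma+1)^k/N\le(5/K)^k$.

To bound $\lambda$, let $\eta=1/(K^3\sigma)\ge1/N$. Fix $h\ne0$, and let $u_i$ be the distance from $hg_i/N$ to the nearest integer. The $u_i$ are independent, and
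$$\mathbb Ee^{-u_i^2/\eta^2}\le\frac1N\sum_{j\in\mathbb Z}e^{-j^2/(N\eta)^2}\le\frac1N+2\eta\le3\eta.$$
Thus $\mathbb P\{\sum_iu_i^2\le k\eta^2\}\le(9\eta)^k$, and the sum of these probabilities over $h$ is at most $2(9/K)^k$. Since $|1-\mathrm e(hg_i/N)|\ge4u_i$, outside these events we have $\lambda\ge16k\eta^2\ge4k/(K^6n)$.

Now fix $g$ such that $\iota$ is injective on $B(0,\sigma)$. Each $F(z)$ is then standard normal. The coordinates of $\theta(z)$ are independent and centered, with second moment $(1-e^{-2})/8>0.1$. By Hoeffding's inequality, (b) fails with probability at most $Ne^{-0.003n}$. The two vectors in (c) are independent, so (c) fails with probability at most $N^2e^{-8c_0n}$.

For (d), let $\Delta$ be the matrix with columns $F(z+g_i)-F(z)$. Its rows are independent centered normal vectors. Their covariance matrix $\Sigma$ has diagonal entries $2(1-r)$ and off-diagonal entries $(1-r)^2$. By (5),
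$$\|\Sigma\|\le\frac3n+\frac{9k}{4n^2}\le\frac6n .$$
Represent $\Delta$ as $G\Sigma^{1/2}$, with $G$ a standard normal matrix, and let $|\Delta|_4$ be the $\ell^4$ norm of its entries. Both $\|\Delta\|$ and $|\Delta|_4$ are $\sqrt{6/n}$-Lipschitz functions of $G$. Their means are at most $2\sqrt6$ and $27^{1/4}$, respectively. By (A2), we have $\|\Delta\|\le8$ and $|\Delta|_4\le5$, except with probability $2e^{-n/2}$.

By Taylor's formula, the matrix in (d) equals $\frac12\operatorname{diag}(\cos F(z))\Delta$ plus a remainder whose entries are bounded by $\Delta_{li}^2/4$. Its operator norm is therefore at most $\|\Delta\|/2+|\Delta|_4^2/4\le11$. A union bound over $z$, together with (3) and $K\ge21^4$, finishes the proof. $\square$

LEMMA 3.2. *On $\mathcal T$, we have $M/2\le\rho\le M$. In particular, $\rho$ is regular and $N/2\le Z(\rho)\le N+1$.*

PROOF. For $|u|\le1/2$, $\log(1+u)\le u-u^2/3$. Hence
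$$\log\varphi_\theta(y)\le\langle\theta,y\rangle-|\theta|^2/3 .$$
By Lemma 3.1(b), each term deleted in (6) is at most $e^{-n/100}$. So
$$0\le M-\rho\le Ne^{-n/100}\le2^{-\sigma}\le\rho .$$
The other claims follow from $M(y^l)\le3M(y)$ and $N\le\int M\,d\mu\le N+1$. $\square$

## 4. The Poincaré inequality.

4.1. *Moving in many directions at once.* Comparing each component with its $k$ neighbors one at a time would lose a factor $k$. The next lemma avoids this loss.

LEMMA 4.1. *Let $\theta,\theta^1,\dots,\theta^k\in[-\frac12,\frac12]^n$, and suppose that the matrix with columns $\theta^i-\theta$ has operator norm at most $L$. Then, for every $f$,*
$$\sum_{i=1}^k(\mathbb E_{\theta^i}f-\mathbb E_\theta f)^2\le e^{2L^2}\operatorname{Var}_\theta f .$$

PROOF. The functions $\chi_S(y)=\prod_{l\in S}(y_l-\theta_l)/\sqrt{1-\theta_l^2}$ form an orthonormal basis under $\mathbb E_\theta$. Write $f=\sum_S\hat f(S)\chi_S$ and $v_p=\sum_{|S|=p}\hat f(S)^2$.

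Let $U$ be the matrix whose $i$th column $u^i$ has entries $(\theta^i_l-\theta_l)/\sqrt{1-\theta_l^2}$. Then $\|U\|^2\le2L^2$ and $\mathbb E_{\theta^i}\chi_S=\prod_{l\in S}u^i_l$.

Let $f_p$ be the tensor of order $p$ whose entry at distinct indices $l_1,\dots,l_p$ is $\hat f(\{l_1,\dots,l_p\})/p!$, and whose other entries vanish. Then $|f_p|^2=v_p/p!$ and
$$\mathbb E_{\theta^i}f-\mathbb E_\theta f=\sum_{p\ge1}\langle f_p,(u^i)^{\otimes p}\rangle .$$
For fixed $p$, the $k$ inner products on the right are the diagonal entries of the tensor $(U^\top)^{\otimes p}f_p$. They therefore form a vector of norm at most $\|U\|^p|f_p|$. Consequently,
$$\Big\{\sum_i(\mathbb E_{\theta^i}f-\mathbb E_\theta f)^2\Big\}^{1/2}\le\sum_{p\ge1}\frac{\|U\|^p}{\sqrt{p!}}\sqrt{v_p}\le e^{\|U\|^2/2}\sqrt{\operatorname{Var}_\theta f}.\qquad\square$$

4.2. *The whole mixture.*

PROPOSITION 4.1. *On $\mathcal T$, the target (6) satisfies $C_{\rm P}(\pi)\le CK^6\log n$.*

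PROOF. Fix $f$. Let $m_z$ and $V_z$ be its mean and variance under the parameter $\theta(z)$. For $0\le j\le\sigma$, let $m'_j$ and $V'_j$ be its mean and variance under $(1-j/\sigma)\theta(0)$, so that $m'_0=m_0$. Applying (A3) to each product component gives
$$S:=\sum_zV_z+\sum_{j=1}^\sigma2^{-j}V'_j\le\frac14\int\sum_l\{f(y^l)-f(y)\}^2M(y)\,d\mu(y).\tag{8}$$
With $\bar m$ the average of the $m_z$, we have
$$\int(f-\bar m)^2M\,d\mu=S+\sum_z(m_z-\bar m)^2+\sum_{j=1}^\sigma2^{-j}(m'_j-\bar m)^2.\tag{9}$$

By (7), Lemma 3.1(d) and Lemma 4.1, the sum over $z$ in (9) is at most $CS/\lambda$. In particular, $(m_0-\bar m)^2\le CS/\lambda$.

Consecutive parameters in $H$ are at distance $|\theta(0)|/\sigma\le1/2$. Lemma 4.1, with a single column, gives $(m'_j-m'_{j-1})^2\le CV'_j$. Moreover,
$$2^{-j/2}|m'_j-m_0|\le\sum_{i=1}^j2^{-(j-i)/2}\,2^{-i/2}|m'_i-m'_{i-1}| .$$
Young's convolution inequality then yields $\sum_j2^{-j}(m'_j-m_0)^2\le CS$.

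Thus (9) is at most $C(1+1/\lambda)S$. Combining this with (8) and $M/2\le\rho\le M$ gives $C_{\rm P}(\pi)\le C(1+1/\lambda)$. Finally, $1/\lambda\le K^6n/(4k)\le CK^6\log n$. $\square$

## 5. The order of the group is concealed.

We now answer the requests of a scheme by a procedure that works on $\mathbb Z^k$ and does not know $N$. The main point is that one evaluation exposes only a bounded number of boxes of the lattice, wherever the scheme chooses to make it.

5.1. *An exploration procedure.* Let $w=(w(a))_{a\in\mathbb Z^k}$ be an array of vectors in $\mathbb R^n$, and put
$$\theta_w(a)=\tfrac12\sin\sum_{a'}\psi(a')w(a+a').$$
This depends only on the entries of $w$ in $B(a,\sigma)$.

The procedure keeps a finite set $\mathcal A\subset\mathbb Z^k$ of *centers*. Write
$$R_j=\bigcup_{a\in\mathcal A}B(a,j\sigma).$$
At all times, the procedure has read exactly the entries of $w$ in $R_3$. It therefore knows $\theta_w$ on $R_2$. For any $a$, let $\bar\theta(a)$ be the expectation of $\theta_w(a)$ when the unread entries are replaced by independent standard normal vectors. By symmetry, $\bar\theta(a)=0$ outside $R_4$. Let $m_*=20000$.

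EXPLORATION ALGORITHM. Start with $\mathcal A=\{0\}$ and read $w$ on $R_3$. When the scheme requests an evaluation at $y$:

(a) test whether some $a\notin R_2$ satisfies $\langle\bar\theta(a),y\rangle\ge n/100$;

(b) if so, and if fewer than $m_*$ centers have been added for this request, add the lexicographically first such $a$ to $\mathcal A$, read the new part of $R_3$, and return to (a);

(c) otherwise, answer
$$\sum_{j=1}^\sigma2^{-j}\varphi_{(1-j/\sigma)\theta_w(0)}(y)+\sum_{a\in R_2}\varphi_{\theta_w(a)}(y)\,\mathbb 1\{\langle\theta_w(a),y\rangle>n/50\}.\tag{10}$$

In the *free experiment*, the $w(a)$ are independent standard normal vectors. This experiment does not involve $N$. In the *periodic experiment*, $w=W\circ\iota$.

5.2. *Comparison with the true target.*

PROPOSITION 5.1. *Consider a scheme with budget $T\le K^{k/8}$. The law of its output on the random target (6) is within $CK^{-k/2}$, in total variation, of the law of its output in the free experiment.*

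PROOF. Say that a *collision* has occurred if $\iota$ is not injective on $R_5$. We check for a collision at the start and whenever a center is added, before any new entries are read.

*Step 1: collisions are rare.* Run the free experiment with an independent draw of $g$. There are at most $1+m_*T$ centers, and each new one is within sup-distance $4\sigma$ of an earlier one. At the end, the set $R_5-R_5$ has at most $(1+m_*T)^2(20\sigma+1)^k$ points. All of them have sup-norm at most $18\sigma(1+m_*T)<N$. This set is independent of $g$, so (4) bounds the probability of a collision by
$$(1+m_*T)^2(21/K)^k\le CK^{-k/2}.\tag{11}$$

In the periodic experiment, until the first collision, every newly read entry is the value of $W$ at a point not read before. That point is determined by $g$, the randomness of the scheme and the earlier readings. The new entry is therefore a fresh standard normal vector. The two experiments can thus be coupled to agree up to and including their first collision. Hence (11) also bounds the collision probability in the periodic experiment, and the distance between the two output laws.

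*Step 2: the conditional means are accurate.* Work from now on in the periodic experiment. Consider one execution of the test (a), with no collision so far. Condition on $g$, the randomness of the scheme and all entries already read. Then $y$ is fixed, and the values of $W$ outside $\iota(R_3)$ are independent standard normal vectors.

We compute the conditional mean of $\theta(z)$. If $z=\iota(a)$ with $a\in R_4$, then $B(a,\sigma)\subset R_5$. Injectivity on $R_5$ shows that the mean is $\bar\theta(a)$. If $z\notin\iota(R_4)$, then $z+\iota B(0,\sigma)$ does not meet $\iota(R_3)$, and the mean is zero.

The $n$ coordinates of $\theta(z)$ are conditionally independent and lie in $[-\frac12,\frac12]$. By Hoeffding's inequality,
$$\langle\theta(z),y\rangle\text{ is within }n/200\text{ of its conditional mean, for every }z\in\mathbb Z_N,\tag{12}$$
except with conditional probability $2Ne^{-n/20000}$.

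There are at most $(m_*+1)T$ tests. Let $\mathcal G$ be the event that $\mathcal T$ holds, no collision occurs, and (12) holds at every test. By (3), (11) and Lemma 3.1, $\mathbb P(\mathcal G^c)\le CK^{-k/2}$.

*Step 3: the cap $m_*$ is not reached on $\mathcal G$.* Suppose that centers $a_1,\dots,a_m$ are added for one request $y$, and write $\theta_j=\theta(\iota(a_j))$. By the test (a) and (12), $\langle\theta_j,y\rangle\ge n/200$ for each $j$.

The centers are more than $2\sigma$ apart, so the boxes $B(a_j,\sigma)$ are disjoint. Their images under $\iota$ are disjoint as well, because there is no collision. Lemma 3.1(c) now gives
$$\Big(\frac{mn}{200}\Big)^2\le|y|^2\,\Big|\sum_j\theta_j\Big|^2\le n\Big(\frac{mn}4+10^{-5}m^2n\Big).$$
It follows that $m\le16667<m_*$.

*Step 4: the answers are exact on $\mathcal G$.* By Step 3, every request ends with a test that finds no further center. At that test, the conditional mean of $\langle\theta(z),y\rangle$ is below $n/100$ for every $z\notin\iota(R_2)$. By (12),
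$$\langle\theta(z),y\rangle<3n/200<n/50\qquad\text{for all }z\notin\iota(R_2).$$
These indices contribute nothing to (6). The map $\iota$ is injective on $R_2$, and $\theta_w=\theta\circ\iota$. Hence the answer (10) equals $\rho(y)$.

By induction on the requests, on $\mathcal G$ the scheme behaves exactly as it would with access to $\rho$ itself. Together with Step 1, this proves the proposition. $\square$

PROPOSITION 5.2. *The regular targets on $\Omega_n$ with $C_{\rm P}(\pi)\le CK^6\log n$ form a $b$-hard class, where*
$$b=\frac{k\log K}8\ge\frac{cn\log K}{\log n}.$$

PROOF. By Bertrand's postulate, there are primes
$$N_0\in[(K\sigma)^k,2(K\sigma)^k],\qquad N_1\in[(K^2\sigma)^k,2(K^2\sigma)^k].$$
Let $\mathcal P_j$ be the law of (6) with $N=N_j$, conditioned on $\mathcal T$. Lemma 3.2 and Proposition 4.1 show that both laws are supported on the stated class.

Take $Z_0=N_0+1$. Then $Z\le Z_0$ under $\mathcal P_0$, while under $\mathcal P_1$
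$$Z\ge N_1/2\ge K^kZ_0/6\ge e^{2b}Z_0 .$$
Conditioning on $\mathcal T$ changes each law by at most $CK^{-k/2}$. The free experiment is the same for both primes. By Proposition 5.1, the two output laws of a scheme with budget $e^b$ are therefore within $CK^{-k/2}\le e^{-b}$. $\square$

## 6. Accelerating the Gibbs sampler.

6.1. *Parity blocks.* Partition $\{1,\dots,d\}$ into $n$ blocks, each of size at least $s$. For $x\in\Omega_d$, let $y_l(x)$ be the product of the coordinates in block $l$. Given a target $\rho$ on $\Omega_n$, define
$$\rho^*(x)=\rho(y(x)),$$
with distribution $\pi^*$. The map $y$ preserves the uniform distribution, so $Z(\rho^*)=Z(\rho)$. Regularity is preserved, and an evaluation of $\rho^*$ is one evaluation of $\rho$. This operation therefore sends a $b$-hard class to a $b$-hard class.

LEMMA 6.1. *If $\rho$ is regular, then*
$$C_{\rm P}(\pi^*)\le3+C_{\rm P}(\pi)/s,\qquad C_{\rm LS}(\pi^*)\le3+C_{\rm LS}(\pi)/s .$$

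PROOF. Let $X\sim\pi^*$ and $Y=y(X)$, so that $Y\sim\pi$. Given $Y$, the point $X$ is uniform on its fiber and its blocks are independent. With $u(y)=\mathbb E[f^2\mid Y=y]^{1/2}$, we have
$$\operatorname{Ent}_{\pi^*}f^2=\mathbb E\operatorname{Ent}(f^2\mid Y)+\operatorname{Ent}_\pi u^2.\tag{13}$$

If $i$ belongs to block $l$, then $x\mapsto x^i$ is a bijection from the fiber over $y$ to the fiber over $y^l$. The triangle inequality in $L^2$ gives
$$\{u(y^l)-u(y)\}^2\le\mathbb E[\{f(X^i)-f(X)\}^2\mid Y=y].$$
Summing over $i$ and averaging over $y$ yields $s\,\mathcal D_\pi(u)\le\mathcal D_{\pi^*}(f)$. The last term of (13) is thus at most $C_{\rm LS}(\pi)\mathcal D_{\pi^*}(f)/s$.

Let $X_{-l}$ denote all blocks except the $l$th. Then
$$\mathbb E\operatorname{Ent}(f^2\mid Y)\le\sum_l\mathbb E\operatorname{Ent}(f^2\mid Y,X_{-l})\le\sum_l\mathbb E\operatorname{Ent}(f^2\mid X_{-l}).$$
The first inequality is tensorization. The second is the decomposition (13), applied conditionally on $X_{-l}$. Given $X_{-l}$, any two configurations of block $l$ have probabilities within a factor $6$. By (A3), the last sum is at most $3\mathcal D_{\pi^*}(f)$.

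This proves the bound on $C_{\rm LS}$. For $C_{\rm P}$, repeat the argument with variances in place of entropies and with $u(y)=\mathbb E[f\mid Y=y]$. $\square$

6.2. *Proof of Theorem 2.1.* Hardness is preserved when the class is enlarged or $b$ is decreased.

For (i), take $K=21^4$, $s=\lceil\log d\rceil$ and $n=\lfloor d/s\rfloor$, and apply the parity construction to the class of Proposition 5.2. Lemma 6.1 gives $C_{\rm P}(\pi^*)\le C$, so $t_{\rm rel}\le Cd$ by (1). Also $b\ge cn/\log n\ge cd/\log^2d$.

For (ii), take $n=d$ and $K=d^{\varepsilon/7}$ in Proposition 5.2. For large $d$,
$$t_{\rm rel}\le Cd^{1+6\varepsilon/7}\log d\le d^{1+\varepsilon},\qquad b\ge c\varepsilon d .$$

For (iii), take $K=21^4$, $n=\lfloor\sqrt{d/\log d}\rfloor$ and $s=\lfloor d/n\rfloor$, so that $s\ge\frac12n\log d$. By (A4) and $\min\pi\ge12^{-n}$, the targets of Proposition 5.2 satisfy $C_{\rm LS}(\pi)\le Cn\log n$. Lemma 6.1 gives $C_{\rm LS}(\pi^*)\le C$, so $t_{\rm LS}\le Cd$. Finally,
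$$b\ge cn/\log n\ge c\sqrt d/\log^{3/2}d .\qquad\square$$

## 7. Examples.

EXAMPLE 1. With kernels of full support, both $D$-kernel algorithms of [12] are properly weighted before their weights are normalized. So are annealed importance sampling [24] and sequential Monte Carlo samplers [10] with a fixed schedule and unbiased resampling, whatever their Gibbs moves and intermediate distributions. The property persists if these choices are tuned in a separate pilot run. Corollary 2.1(b) applies to all of them, with the pilot evaluations included in the budget.

By Definition 2.1, every diagnostic computed from the run, such as the empirical effective sample size, has almost the same law under $\mathcal P_0$ and $\mathcal P_1$.

EXAMPLE 2. Chib's method [8] and bridge sampling [23] use posterior draws or conditional densities. The conditional distribution of a block of $j$ coordinates costs $2^j$ evaluations. By (2), a draw within $e^{-d}$ of $\pi$ costs at most $Cd^3$ evaluations. Corollary 2.1(a) therefore covers methods that use $e^{b/3}$ such draws together with $e^{b/3}$ exact conditional distributions of blocks of size up to $b/3$.

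EXAMPLE 3. The fast mixing in Theorem 2.1(iii) survives heavy conditioning. Select each coordinate independently with probability $0.99$, and fix the selected coordinates at arbitrary values. With probability tending to one, every block of our construction keeps at least $s/200$ free coordinates. The conditional target is then again a parity construction, up to changes of sign. By Lemma 6.1, its Gibbs sampler still mixes in $O(d\log d)$ steps. Fast mixing under such random conditionings thus cannot replace the conditional samplers required in [19].

## 8. Concluding remarks.

The difficulty anticipated in [12] does not come from the choice of a mixture family or from the rule that updates its weights. For black-box targets, no choice of proposals and no amount of adaptation turns fast Gibbs mixing into a general polynomial guarantee for importance weights. Any such guarantee needs further information about the target, such as a tractable path of intermediate distributions.

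The theorem is a worst-case statement, and we have made no effort to optimize its constants. It says nothing against importance sampling for a particular structured model. Nor does it rule out accurate self-normalized averages, since enough Gibbs moves bring any particle close to $\pi$. That accuracy, however, is justified by the mixing of the chain, and it does not repair the weights.

Part (ii) of Theorem 2.1 is optimal up to the constant in the exponent, and part (i) is optimal up to a factor of order $\log^2d$ there. We have no matching upper bound for part (iii). In particular, we do not know whether $t_{\rm LS}=O(d)$ always allows the normalizing constant of a regular target to be estimated from $e^{o(d)}$ evaluations.

## APPENDIX: STANDARD INEQUALITIES

See [5] for (A1), (A2) and the product inequalities in (A3), and [11] for the remaining statements.

(A1) *Hoeffding's inequality.* If $\xi_1,\dots,\xi_n$ are independent and each takes values in an interval of length $\ell$, then
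$$\mathbb P\Big\{\sum_l(\xi_l-\mathbb E\xi_l)\ge u\Big\}\le e^{-2u^2/(n\ell^2)}.$$

(A2) *Gaussian bounds.* An $L$-Lipschitz function of a standard normal vector exceeds its mean by $Lu$ with probability at most $e^{-u^2/2}$. An $n\times k$ standard normal matrix $G$ satisfies $\mathbb E\|G\|\le\sqrt n+\sqrt k$.

(A3) *Products and bounded perturbations.* Under a product distribution, variance and entropy are bounded by the sums of their expected conditional versions, one factor being free at a time. Every product distribution on a cube has $C_{\rm P}\le1/4$, and the uniform distribution has $C_{\rm LS}\le1/2$. Reweighting a distribution by a function whose maximum is at most $\kappa$ times its minimum multiplies either constant by at most $\kappa$.

(A4) *Mixing.* With $\pi_*=\min_x\pi(x)$,
$$C_{\rm LS}(\pi)\le\{2+\log(1/\pi_*)\}\,C_{\rm P}(\pi).$$
For a reversible kernel with nonnegative spectrum, such as the random scan Gibbs kernel, $t_{\rm rel}\le t_{\rm LS}/2$. For $\delta\le1/4$, such a kernel satisfies
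$$t_{\rm mix}(\delta)\le C\,t_{\rm rel}\log\frac1{\delta\pi_*},\qquad t_{\rm mix}(\delta)\le C\,t_{\rm LS}\Big\{\log\log\frac e{\pi_*}+\log\frac1\delta\Big\}.$$
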